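\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title{Optimistic Beliefs under Partial Counterfactual Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

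\begin{document}

\begin{abstract}
We study the Statistical Equilibrium of Optimistic Beliefs (SE-OB) when a player with $N$ actions can observe the payoffs of $k$ of them in the same state. For $k=1$ she maximizes a payoff with a separable regularizer, and for $k=N$ she is a quantal responder. We show that the intermediate cases do not interpolate between these two models. For $2\le k\le N/2-1$, every compact convex set of shock laws with common $k$-dimensional marginals is a limit of identified sets. For $2\le k\le \sigma^2\sqrt N/30$, every perturbed-utility response with probabilities between $\sigma/N$ and $1/(\sigma N)$ arises to arbitrary accuracy, and a single true law can generate a different prescribed response at each such $k$. In this range, cyclic monotonicity is, up to boundary cases, the entire empirical content of SE-OB. The order $\sqrt N$ is optimal: for $k$ of larger order, optimistic play approaches the quantal response of the true law.
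\end{abstract}
\maketitle

\section{Introduction}

We study how an optimistic player behaves when she sees some, but not all, of her counterfactual payoffs. In the Statistical Equilibrium of Optimistic Beliefs (SE-OB) of \citet{GT}, each player holds a set of joint laws for her payoff shocks. She selects the law that maximizes the expected best payoff and plays the random-utility rule of that law. Gui and Ta\c{s}kesen derive the belief set from what the player can learn. If she observes one payoff per period, she identifies the marginals and nothing else, and her belief set consists of all their couplings. They mention A/B tests as a source of richer feedback and propose experiments that vary the feedback, but they do not analyze such settings.

Consider a retailer with $N$ candidate prices who can post $k$ of them at once in markets that share the same demand shock. She eventually learns the joint law of any $k$ profit shocks and is optimistic about the remaining dependence. We call $k$ the \emph{width} of her feedback. What does SE-OB predict at width $k$?

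Both endpoints are understood. At $k=1$ the response maximizes expected payoff plus a separable regularizer. At $k=N$ no ambiguity remains, and SE-OB is a structural quantal response equilibrium (QRE). In both cases actions are substitutes. One might expect the intermediate widths to retain this structure and to move play gradually from one endpoint to the other. We show that, without assumptions on the true law, neither expectation holds.

The paper makes four contributions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We characterize the belief sets that feedback can generate. For $2\le k\le N/2-1$, a belief set is a limit of identified sets if and only if its members share their $k$-dimensional marginals (Theorem~\ref{thm:char}).
\item We prove a universality theorem. Among strategies within a constant factor of uniform, every regularizer, separable or not, describes an optimist at any width from $2$ to a constant multiple of $\sqrt N$. The error can be made arbitrarily small with $N$ fixed. One true law can implement unrelated regularizers at all these widths simultaneously (Theorem~\ref{thm:univ}).
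\item We show that this range is optimal up to the constant. Universality fails at $k=1$ and for $k\ge 8\sqrt N+1$ (Corollary~\ref{cor:sharp}).
\item We determine the empirical content of the model in this range. Cyclic monotonicity within each feedback treatment is necessary, and its strict form suffices to rationalize play in any finite collection of games exactly (Theorem~\ref{thm:data}).
\end{enumerate}

\noindent\textbf{Paper organization.}
Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:setup} sets up the model. Section~\ref{sec:sets} characterizes identified sets, Section~\ref{sec:univ} treats universality and its limits, and Section~\ref{sec:data} turns to data. Section~\ref{sec:end} concludes. The proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

Optimism over fixed marginals goes back to the maximally dependent variables of \citet{LR} and the choice model of \citet{NST}. With identical marginals it gives the additive perturbed utility of \citet{FIS}. Fixed beliefs give the QRE of \citet{MP}, whose responses form a strict subclass of the perturbed-utility responses \citep{HS}. Work on higher-dimensional marginals has concentrated on bounds for special structures, such as overlapping marginals with the running intersection property \citep{DLN} and pairwise independent events \citep{RN}.

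The closest behavioral result is that of \citet{FLW}. They show that every perturbed-utility model is the optimistic model of \emph{some} belief set. The laws in their set have different one-dimensional marginals, so even bandit feedback tells them apart. We require the belief set to be exactly the set of laws that the player's data cannot distinguish from the truth. \citet{HHK} show that QRE can fit any fully mixed profile when the shock law is chosen anew for each game. \citet{MPS} hold the law fixed across games and test QRE through cyclic monotonicity. We also hold the law fixed, and show that for our model their necessary condition is essentially sufficient.

Our methods come from two other areas. First, \citet{DO} represent every rational polytope as a set of three-way tables with given two-way margins. Their representation does not control the payoffs attached to the cells. To control payoffs we use a proof that is checked on pairs of coordinates and reveals nothing to small groups. This idea belongs to secure computation \citep{BGW,Mau,IKOS}, and \citet{BG} use related proofs for the quantum marginal problem. Lemma~\ref{lem:cert} is a version of this known tool. It constrains only the support of a law, and we add a device that also constrains the probabilities.

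Second, the scale $\sqrt N$ is familiar from approximate inclusion--exclusion \citep{LN}, from visual secret sharing \citep{BIVW}, and from learning random utility models on small menus \citep{CGKPT}. Proposition~\ref{prop:collapse} is a routine adaptation of the upper bounds in this literature. The corresponding lower bounds provide a \emph{pair} of indistinguishable laws that behave differently. We need a whole family of mutually indistinguishable laws whose choice probabilities fill a full-dimensional set. Lemma~\ref{lem:hide} supplies one at the same scale.

\paragraph{Notation}
Let $[N]=\{1,\dots,N\}$, let $\Delta_N$ be the probability simplex, and let $\bar p$ be its center. We write $e_i$ for a unit vector, $\one_A$ for an indicator vector, $x_S$ for the coordinates of $x$ in $S$, and $f_\#\mu$ for the image of a law $\mu$ under $f$. The relation $\mu\equiv_k\nu$ means that $\mu$ and $\nu$ have the same marginal on every set of at most $k$ coordinates. Laws are compared in the $1$-Wasserstein distance induced by $\|\cdot\|_\infty$, and $d_H$ is the associated Hausdorff distance between sets of laws.

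\section{Problem Setup}\label{sec:setup}

There are $M$ players, each with $N$ actions and payoffs in $[0,1]$. Against the opponents' mixed strategies, a player faces a vector $u\in[0,1]^N$ of expected payoffs. For a law $\mu$ of the shocks $\xi\in\R^N$, put
\[
V(u;\mu)=\EE_{\xi\sim\mu}\Big[\max_{i\in[N]}\,(u_i+\xi_i)\Big].
\]
Let $T(\mu;u)\subseteq\Delta_N$ be the set of laws of a maximizing action, over all measurable and possibly randomized ways to break ties.

\subsection{Optimistic Beliefs}
A belief set $\B$ is \emph{admissible} if it is nonempty, convex and weakly compact, and its members have uniformly bounded moments of some order above one. Its optimistic value and response are
\[
\tilde u(u;\B)=\max_{\mu\in\B}V(u;\mu),\qquad
\mc R(u;\B)=\bigcup\big\{T(\mu;u):\mu\in\B,\ V(u;\mu)=\tilde u(u;\B)\big\}.
\]
A profile is an \emph{SE-OB} if each player's strategy lies in her response to the payoff vector induced by the others. An SE-OB exists for admissible belief sets \citep[Theorem 4.4]{GT}. Keeping the belief and the choice rule fixed while $u$ changes gives
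\begin{equation}\label{eq:subgrad}
\tilde u(u';\B)\ge\tilde u(u;\B)+p\cdot(u'-u)\qquad\text{for all }p\in\mc R(u;\B),\ u'\in\R^N.
\end{equation}

\subsection{Feedback of Width $k$}
Shock vectors are drawn independently over time from a true law $\mu_0$ with finite second moments. In each period the player selects at most $k$ actions, possibly at random and as a function of the past, and observes their payoffs.

\begin{definition}[Identified set]
The identified set at width $k$ is $\B_k(\mu_0)=\{\mu:\mu\equiv_k\mu_0\}$.
\end{definition}

This is exactly the class of laws observationally equivalent to $\mu_0$. Indeed, the conditional law of each observation depends only on marginals of dimension at most $k$, and always selecting $S$ reveals the marginal on $S$. The set is admissible. It is a marginal belief set for $k=1$ and equals $\{\mu_0\}$ for $k=N$.

At both endpoints the value is submodular in $u$, which expresses that actions are substitutes. For $k=N$ this holds because the maximum is submodular. For $k=1$, \citet{LR} show that one coupling attains the union bound at all thresholds, so
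\[
\tilde u(u;\B_1(\mu_0))=\int_\R\Big(\min\Big\{1,\sum_i\mu_0(\xi_i>t-u_i)\Big\}-\one\{t<0\}\Big)\,dt.
\]
The integrand is a concave function of a sum of nondecreasing functions of the $u_i$, and is therefore submodular.

\begin{example}[An A/B test creates complements]\label{ex:three}
Let $N=3$. Under $\mu_0$, let $(\xi_2,\xi_3)$ be uniform on
\[
(0,-6),\ (0,6),\ (4,6),\ (4,0),\ (-4,0),\ (-4,-6),
\]
and let $\xi_1$ be independent of it and uniform on $\{-2,2\}$. Two of these points share a coordinate exactly when they are cyclically adjacent. Hence a law with this marginal for $(\xi_2,\xi_3)$ and with $\xi_1=\pm2$ lies in $\B_2(\mu_0)$ exactly when the conditional probability of $\xi_1=2$ alternates between some $r$ and $1-r$ along the list. The two extreme laws, $r=0$ and $r=1$, give
\[
\tilde u(u;\B_2(\mu_0))=3+\tfrac16\max\{u_1+2u_2+3u_3,\ 3u_1+u_2+2u_3\},\qquad u\in[0,1]^3.
\]
The response is $(3,1,2)/6$ when $u_2+u_3<2u_1$ and $(1,2,3)/6$ when $u_2+u_3>2u_1$. Improving action $3$ can thus double the probability of action $2$. No true law produces this at $k=1$ or at $k=3$.
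\end{example}

\section{Belief Sets Generated by Partial Feedback}\label{sec:sets}

The members of an identified set share their $k$-dimensional marginals. Our first result says that, up to approximation, identified sets have no further structure.

\begin{theorem}[Characterization of identified sets]\label{thm:char}
Let $2\le k\le N/2-1$. For an admissible belief set $\B$, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\nu\equiv_k\nu'$ for all $\nu,\nu'\in\B$.
\item For every $\eps>0$ there is a finitely supported law $\mu_0$ with $d_H(\B_k(\mu_0),\B)\le\eps$.
\end{enumerate}
For $\mu_0$ as in \textnormal{(ii)}, $|\tilde u(u;\B_k(\mu_0))-\tilde u(u;\B)|\le\eps$ for every $u\in\R^N$.
\end{theorem}

The set $\B$ may be much smaller than the class of all laws with its marginals. It may be cut out by any convex restrictions involving all $N$ shocks. The proof records extra information in arbitrarily small changes of the payoffs. The $k$-dimensional marginals then convince the player that the law is close to $\B$, while telling her nothing about which member of $\B$ it is close to. Bandit feedback cannot do this, because it never excludes a coupling.

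\section{Universality of Optimistic Responses}\label{sec:univ}

For $\sigma\in(0,1/2]$, let
\[
\Delta_N^\sigma=\Big\{p\in\Delta_N:\ \frac{\sigma}{N}\le p_i\le\frac1{\sigma N}\ \text{ for all }i\Big\}.
\]
For instance, the logit response with temperature $\gamma$ maps $[0,1]^N$ into $\Delta_N^\sigma$ whenever $\sigma\le e^{-1/\gamma}$. We compare values on the box $\mc U=[-1,2]^N$, which contains all payoff vectors in its interior.

\begin{theorem}[Universality]\label{thm:univ}
Let $\sigma\in(0,1/2]$ and $2\le K\le\sigma^2\sqrt N/30$. Let $h_2,\dots,h_K:\Delta_N^\sigma\to\R$ be arbitrary continuous functions, and let $\eps>0$. There are a finitely supported law $\mu_0$ and constants $C_2,\dots,C_K$ such that
\begin{equation}\label{eq:univ}
\Big|\,\tilde u(u;\B_k(\mu_0))-C_k-\max_{p\in\Delta_N^\sigma}\{p\cdot u+h_k(p)\}\Big|\le\eps\qquad\text{for all }u\in\mc U
\end{equation}
and all $k=2,\dots,K$. If the $h_k$ are strictly concave, we may also require that, for all these $k$ and all $u\in[0,1]^N$, every element of $\mc R(u;\B_k(\mu_0))$ is within $\eps$ in $\ell_1$ of the maximizer in \eqref{eq:univ}.
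\end{theorem}

At width one, SE-OB is a Nash equilibrium of a game with separable regularizers \citep[Theorem 4.9]{GT}. By Theorem~\ref{thm:univ}, a second observation per period removes every restriction on the form of the regularizer over $\Delta_N^\sigma$.

The theorem also rules out general comparative statics in the width. The sets $\B_k(\mu_0)$ shrink as $k$ grows, so the optimistic value falls, but the constants $C_k$ absorb this fall. A player can be almost a logit responder at every even width up to $K$ and treat actions as complements at every odd width from $3$ to $K$.

\begin{remark}[Robustness]
The conclusion does not depend on exact zeros in $\mu_0$. On the product of the marginal supports, the optimistic value is the value of a linear program whose right-hand side is linear in $\mu_0$, so it is continuous in $\mu_0$. Hence \eqref{eq:univ} holds with $2\eps$ for all nearby laws on this grid, including laws of full support. One can also add small bounded independent noise to obtain a density. Rounding maps the new identified sets onto the old ones, so the values change by at most the size of the noise.
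\end{remark}

\subsection{The Limits of Universality}
Wide feedback restores the quantal response of the true law long before it identifies that law.

\begin{proposition}\label{prop:collapse}
Suppose that $\ell=\lfloor(k-1)/(2\sqrt N)\rfloor\ge2$. If ties have $\mu_0$-probability zero at $u$ and $T(\mu_0;u)=\{p^0\}$, then $\|p-p^0\|_1\le4^{1-\ell}$ for all $p\in\mc R(u;\B_k(\mu_0))$. Moreover, $\tilde u(\cdot\,;\B_k(\mu_0))-V(\cdot\,;\mu_0)$ is $4^{1-\ell}$-Lipschitz on $(\R^N,\|\cdot\|_\infty)$.
\end{proposition}

\begin{corollary}[The range is optimal up to a constant]\label{cor:sharp}
Let $N\ge3$ and $\sigma\in(0,1/2]$. If $k=1$ or $k\ge8\sqrt N+1$, there is a continuous $h_k$ for which no $\mu_0$ and $C_k$ satisfy \eqref{eq:univ} with $\eps=1/60$.
\end{corollary}

\section{Empirical Content and Falsifiability}\label{sec:data}

An analyst observes a finite set $\mc T$ of treatments. Treatment $t$ consists of a game $G^t$, a width $k^t$ and a mixed profile $P^t=(p_j^t)_{j\in[M]}$. Let $u_j^t$ be the payoff vector of player $j$ against $P^t_{-j}$ in $G^t$. The analyst does not know the true shock laws, but assumes that they are the same in all treatments.

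\begin{definition}
The data are \emph{rationalizable} if there are laws $\mu_1,\dots,\mu_M$ such that every $P^t$ is an SE-OB of $G^t$ under the belief sets $(\B_{k^t}(\mu_j))_{j\in[M]}$. They are \emph{cyclically monotone} if, for every player $j$ and all distinct treatments $t_1,\dots,t_r$ of equal width, with $r\ge2$ and $t_{r+1}=t_1$,
\begin{equation}\label{eq:cm}
\sum_{a=1}^r p_j^{t_a}\cdot\big(u_j^{t_{a+1}}-u_j^{t_a}\big)\le0.
\end{equation}
\end{definition}

\begin{theorem}[Empirical content]\label{thm:data}
Rationalizable data are cyclically monotone. Conversely, let $\sigma\in(0,1/2]$, and suppose that $2\le k^t\le\sigma^2\sqrt N/30$ for all $t$ and that all observed probabilities lie strictly between $\sigma/N$ and $1/(\sigma N)$. If every inequality in \eqref{eq:cm} is strict, then the data are rationalizable by finitely supported laws.
\end{theorem}

The rationalization is exact. Condition \eqref{eq:cm} would hold even if each player had an arbitrary admissible belief set at each width. In this range, therefore, deriving beliefs from feedback adds essentially no testable restriction on play, and none that links different widths. The hypotheses on widths and probabilities hold for any fully mixed data with widths at least two, once every action is replaced by sufficiently many copies that share its probability equally.

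\section{Concluding Remarks and Limitations}\label{sec:end}

The predictive content of SE-OB is not monotone in the information of the players. It is substantial with one observation per period, reduces to cyclic monotonicity with two, and returns at a width of order $\sqrt N$. Below that scale, an experiment that compares widths $k\ge2$ has to control or restrict the true shock law.

\noindent\textbf{Limitations and directions.}
Our laws are worst-case constructions. They have large supports, contain rare large shocks, and carry information in small payoff differences, although Example~\ref{ex:three} shows that complementarity needs none of this. The results concern identification, not finite samples. The constants are conservative: Theorem~\ref{thm:univ} requires $N\ge57{,}600$, whereas Theorem~\ref{thm:char} applies from $N=6$. We have not determined the best dependence on $\sigma$, or the possible responses between the two multiples of $\sqrt N$.

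\appendix

\section{Proofs of the results in Section~\ref{sec:sets}}

Throughout this section, $2\le K\le N/2-1$. We first show that pairwise checks can restrict the support of a law without disclosing anything to $K$ coordinates. We then restrict the probabilities as well. We treat several widths at once, since Theorem~\ref{thm:univ} requires this.

\subsection{Private certificates}

\begin{lemma}\label{lem:cert}
Let $\Sigma$ be finite and $\mc W\subseteq\Sigma^N$ nonempty. To each $w\in\mc W$ one can attach a finitely valued random vector $c=(c_1,\dots,c_N)$ with the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $|S|\le K$, the law of $c_S$ depends on $w$ only through $w_S$.
\item Call $((w_i,c_i))_{i\in[N]}$ \emph{honest} if $w\in\mc W$ and $c$ has positive probability given $w$. If a vector $((w_i,c_i))_{i\in[N]}$ agrees on each pair of coordinates with some honest vector, then $w\in\mc W$.
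\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F$ be a prime field with more than $|\mc W|$ elements. For $z\in\F^{\mc W}$ and $w\in\Sigma^N$, consider the equations
\begin{equation}\label{eq:system}
z_b^2=z_b\quad(b\in\mc W),\qquad\sum_b z_b=1,\qquad\sum_{b:\,b_i=s}z_b=\one\{w_i=s\}\quad(i\in[N],\ s\in\Sigma).
\end{equation}
They hold exactly when $w\in\mc W$ and $z=e_w$.

Write $z=\sum_D z^D$, where $D$ ranges over the $K$-subsets of $[N]$, and say that coordinate $i$ \emph{holds} $z^D$ if $i\notin D$. After expansion, each term of \eqref{eq:system} involves either a single $w_i$ or at most two of the $z^D$. Since $N>2K$, any two $z^D$ are held by a common coordinate. Assigning each term to a coordinate that can evaluate it, we rewrite \eqref{eq:system} as $\sum_i d_i=0$. Here $d_i$ is a vector over $\F$ that depends only on $w_i$ and the $z^D$ held by $i$.

Given $w\in\mc W$, draw $(z^D)$ uniformly subject to $\sum_Dz^D=e_w$. Then draw an array of vectors $(f_{ij})_{i\ne j}$ uniformly subject to
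\begin{equation}\label{eq:flow}
f_{ij}=-f_{ji},\qquad\sum_{j\ne i}f_{ij}=d_i\quad(i\in[N]).
\end{equation}
Such a system is solvable whenever $\sum_id_i=0$: take $f_{i1}=d_i=-f_{1i}$ for $i\ne1$ and all other entries zero. Let $c_i$ consist of the $z^D$ held by $i$ and the row $(f_{ij})_{j\neq i}$.

(b) Agreement on pairs implies that all copies of each $z^D$ coincide and that \eqref{eq:flow} holds. Summing \eqref{eq:flow} over $i$ gives $\sum_id_i=0$, so $w\in\mc W$.

(a) Choose a $K$-set $D\supseteq S$. No member of $S$ holds $z^D$, so the vectors held within $S$ are independent and uniform. Now condition on all the $z^D$. Any choice of the rows in $S$ that respects \eqref{eq:flow} extends to a full solution, because what remains is a system of the same form on $[N]\setminus S$ whose right-hand sides sum to zero. The restriction map is thus affine and onto, so the rows in $S$ are uniform over these choices. This conditional law depends only on $(d_i)_{i\in S}$, hence only on $w_S$ and the vectors held within $S$.
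\end{proof}

\subsection{Realizing prescribed mixtures}
Let $I_1=\{1,\dots,K+1\}$ and $I_2=\{K+2,\dots,2K+2\}$. Let $\tau:\R^N\to\R^N$ set the coordinates in $I_2$ to zero. Call a law \emph{regular} if its support is finite and closed under $\tau$, and its probabilities are rational.

\begin{lemma}\label{lem:regular}
A finite family of finitely supported laws $\nu_\theta$ can be approximated arbitrarily well in total variation by regular laws with supports $\supp\nu_\theta\cup\tau(\supp\nu_\theta)$, in such a way that every relation $\nu_\theta\equiv_k\nu_{\theta'}$ is preserved.
\end{lemma}

\begin{proof}
Replace each $\nu_\theta$ by $(1-\eta)\nu_\theta+\eta\,\tau_\#\nu_\theta$ with $\eta>0$ small. This preserves the relations because $\tau$ acts coordinatewise. On the new supports, the relations and the normalizations are linear equations with rational coefficients. Their rational solutions are dense among their real solutions.
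\end{proof}

\begin{proposition}\label{prop:real}
Let $\Theta_2,\dots,\Theta_K$ be disjoint finite sets, and let $*\in\Theta_K$. Let $(\nu_\theta)$ be regular laws with $\nu_\theta\equiv_k\nu_*$ whenever $\theta\in\Theta_k$. For every $\delta>0$ there is a finitely supported law $\mu_0$ such that, for each $k=2,\dots,K$, the set $\B_k(\mu_0)$ is within $d_H$-distance $\delta$ of a convex set $\mc C_k$ with the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\nu_\theta\in\mc C_k$ for all $\theta\in\Theta_k$.
\item Every $\nu\in\mc C_k$ satisfies $\nu\equiv_k\nu_*$ and has the form
\[
\nu=\sum_{\theta\in\Theta_2\cup\dots\cup\Theta_k}\pi_\theta\nu_\theta+\rho,
\]
where $\pi_\theta\ge0$ and $\rho$ is a nonnegative measure carried by the supports of the $\nu_\theta$ with $\theta\in\bigcup_{l>k}\Theta_l$.
\end{enumerate}
\end{proposition}

\begin{proof}
\noindent\textit{(Construction)}
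For $l=2,\dots,K$ and $s=1,2$, fix a set $J_{l,s}\subseteq I_s$ of size $l+1$ and two distinct $l$-subsets $A_{l,s}$ and $A'_{l,s}$ of it. Let $\mc I_{l,s}$ be the set of pairs $\alpha=(\theta,y)$ such that $\theta\in\Theta_l$ and $\nu_\theta(x_{J_{l,s}}=y)>0$. By rationality, there is an integer $L\ge2$ for which every such pair has a map $X_{s,\alpha}:\Z_L\to\supp\nu_\theta$ that sends the uniform law to $\nu_\theta(\,\cdot\mid x_{J_{l,s}}=y)$.

For $\theta\in\Theta_k$, \emph{experiment $\theta$} is the following. Draw $x\sim\nu_\theta$. Given $x$, and independently for each $(l,s)$, draw two elements $g_{l,s}$ and $g'_{l,s}$ of the group $\Z_L^{\mc I_{l,s}}$:
\begin{itemize}
\item If $l\ne k$, draw $g_{l,s}$ uniformly and put $g'_{l,s}=g_{l,s}$.
\item If $l=k$, let $\alpha=(\theta,x_{J_{k,s}})$. Draw $g_{k,s}$ uniformly subject to $X_{s,\alpha}(g_{k,s}(\alpha))=x$, and put $g'_{k,s}=g_{k,s}+e_\alpha$.
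\end{itemize}
In the second case, given $x_{J_{k,s}}$, each $x$ has probability $|X_{s,\alpha}^{-1}(x)|/L$, so $g_{k,s}(\alpha)$ is uniform. Thus in every experiment
\begin{equation}\label{eq:unif}
\text{each of $g_{l,s}$ and $g'_{l,s}$, taken alone, is uniform and independent of $x_{J_{l,s}}$.}
\end{equation}

Write $g_{l,s}$ as a uniformly random sum of $l$ shares, and give one share to each member of $A_{l,s}$. Do the same for $g'_{l,s}$ and $A'_{l,s}$, with all splittings independent. Let $w_i$ consist of $x_i$ and the shares given to $i$. Let $\mc W$ be the set of vectors $w$ that occur with positive probability in some experiment. Each $w\in\mc W$ determines its experiment $\theta$, through the nonzero differences $g'_{l,s}-g_{l,s}$.

Attach the certificate $c$ of Lemma~\ref{lem:cert}. Encode the finitely many values of $(w_i,c_i)$ injectively as real numbers $\xi_i$ with $|\xi_i-x_i|\le\delta$. Let $\mu_\theta$ be the law of $\xi$ in experiment $\theta$, and put $\mu_0=\mu_*$. Let $\mc C_k$ be the image of $\B_k(\mu_0)$ under the coordinatewise decoding $\xi\mapsto x$. This set is convex, lies within $\delta$ of $\B_k(\mu_0)$, and consists of laws $\nu\equiv_k\nu_*$.

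\smallskip\noindent\textit{(Proof of (a))}
Fix $S$ with $|S|=k$, and consider any experiment in $\Theta_k\cup\dots\cup\Theta_K$. We examine the shares held by $S$ at each level $l$.
\begin{itemize}
\item For $l<k$, they are independent of $x$ and of the other levels, and their law does not depend on the experiment.
\item For $l>k$, the set $S$ misses a share of every splitting. The shares it holds are therefore independent and uniform, given $x$ and the other splittings.
\item For $l=k$, the same holds for all splittings but possibly one, because the four sets $A_{k,s}$, $A'_{k,s}$ are distinct. If $S$ equals one of them, then $S\subset J_{k,s}$, and by \eqref{eq:unif} the shares of that splitting are uniform and independent of $x_S$.
\end{itemize}
So the shares held by $S$ are independent of $x_S$, with the same law in all these experiments. For $\theta\in\Theta_k$ we have $\nu_\theta\equiv_k\nu_*$, and hence $w_S$ has the same law in experiments $\theta$ and $*$. Lemma~\ref{lem:cert}(a) now gives $\mu_\theta\equiv_k\mu_0$, and so $\nu_\theta\in\mc C_k$.

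\smallskip\noindent\textit{(Proof of (b))}
Let $\xi$ have any law in $\B_k(\mu_0)$. Since $k\ge2$, Lemma~\ref{lem:cert}(b) shows that the decoded $w$ lies in $\mc W$ almost surely. Let $\hat\theta$ be the experiment that it determines. Fix $l\le k$ and $s$, and write $g=g_{l,s}$ and $g'=g'_{l,s}$. Each is a function of $l\le k$ coordinates. Each therefore has the same law as under $\mu_0$, which is uniform.

Fix $\alpha=(\theta,y)\in\mc I_{l,s}$ and let $E=\{\hat\theta=\theta,\ x_{J_{l,s}}=y\}$. We have $g'(\alpha)=g(\alpha)+1$ on $E$ and $g'(\alpha)=g(\alpha)$ off $E$. Since $g(\alpha)$ and $g'(\alpha)$ have the same law,
\[
\PP(E,\ g(\alpha)=\omega)=\PP(E,\ g(\alpha)=\omega-1)\qquad\text{for all }\omega\in\Z_L.
\]
If $\PP(E)>0$, it follows that $g(\alpha)$ is uniform given $E$. Then $x=X_{s,\alpha}(g(\alpha))$ has conditional law $\nu_\theta(\,\cdot\mid x_{J_{l,s}}=y)$.

Consequently, the ratio $\phi(a)=\PP(\hat\theta=\theta,\ x=a)/\nu_\theta(a)$ on $\supp\nu_\theta$ depends only on $a_{J_{l,s}}$. This holds both for $s=1$ and for $s=2$. For any $a,a'$ in the support we obtain
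\[
\phi(a)=\phi(\tau a)=\phi(\tau a')=\phi(a').
\]
So $\phi$ is a constant $\pi_\theta$. Let $\rho$ be the law of $x$ restricted to the event $\hat\theta\in\bigcup_{l>k}\Theta_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
Assume (ii). Any two members of $\B$ are each within $\eps$ of laws with common $k$-dimensional marginals. Their own $k$-dimensional marginals are then within $2\eps$ of each other, for every $\eps$. This gives (i).

Assume (i). Weak compactness and the moment bound make $\B$ compact in the Wasserstein distance. Choose a finite $\eps$-net in $\B$. Its convex hull is within $\eps$ of $\B$. Round all coordinates to a sufficiently fine and wide finite grid, and apply Lemma~\ref{lem:regular} with $K=k$. This yields regular laws $\nu_\theta$ with common $k$-dimensional marginals whose convex hull is within $2\eps$ of $\B$.

Apply Proposition~\ref{prop:real} with $\delta=\eps$, with all these laws in $\Theta_k$, and with $\Theta_l$ empty for $l<k$. Then $\rho=0$, so $\mc C_k$ equals the convex hull, and $d_H(\B_k(\mu_0),\B)\le3\eps$. This gives (ii). The last assertion holds because $\xi\mapsto\max_i(u_i+\xi_i)$ is $1$-Lipschitz. \qed

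\section{Proofs of the results in Section~\ref{sec:univ}}

\subsection{Hiding the law of the best action}
For $y\in[0,1]^N$ with $\sum_iy_i\le1$, let $\lambda_y$ be the law on $\{0,1\}^N$ that puts mass $y_i$ on $e_i$ and the rest on $0$. The next lemma makes all these laws indistinguishable at once, by a small contamination.

\begin{lemma}\label{lem:hide}
Let $c>0$ and $K\ge1$. For $y\in[0,c]^N$ with $\sum_iy_i\le1$, there are nonnegative measures $\rho_y$ on $\{0,1\}^N$, all of the same mass $m\le2\sqrt e\,Kc\sqrt N$, such that the laws $(\lambda_y+\rho_y)/(1+m)$ have common $K$-dimensional marginals. The map $y\mapsto\rho_y$ commutes with permutations of the coordinates.
\end{lemma}

\begin{proof}
We use the interpolation formula of \citet{Riesz}. Every trigonometric polynomial $G$ of degree at most $K$ satisfies
\[
G'(0)=\sum_{l=1}^{2K}r_lG(\varphi_l),\qquad\varphi_l=\frac{(2l-1)\pi}{2K},\qquad r_l=\frac{(-1)^{l+1}}{4K\sin^2(\varphi_l/2)},\qquad\sum_l|r_l|=K.
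\]
Put $b_i=y_i/(c\sqrt N)\le1/\sqrt N$, and define a product measure with complex parameters by
\[
z_i(\varphi)=\frac{1-\cos\varphi}2+\mathrm i\,b_i\frac{\sin\varphi}2,\qquad Q_{y,\varphi}(x)=\prod_iz_i(\varphi)^{x_i}(1-z_i(\varphi))^{1-x_i}.
\]
Let $f$ be a real function of at most $K$ coordinates. The factors of the other coordinates sum to one, so $G(\varphi)=\operatorname{Im}\sum_xf(x)Q_{y,\varphi}(x)$ is a trigonometric polynomial of degree at most $K$. Since $z_i(0)=0$ and $z_i'(0)=\mathrm i\,b_i/2$,
\[
G'(0)=\frac12\sum_ib_i\big(f(e_i)-f(0)\big)=\frac{\EE_{\lambda_y}f-f(0)}{2c\sqrt N}.
\]
Hence the signed measure $\psi_y=2c\sqrt N\sum_lr_l\operatorname{Im}Q_{y,\varphi_l}$ satisfies $\lambda_y-\psi_y\equiv_K\lambda_0$. In particular, $\psi_y$ has total mass zero.

It remains to dominate all the $\psi_y$ by one small measure. With $s=|\sin(\varphi/2)|$ and $t=|\cos(\varphi/2)|$, we have
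\[
|z_i(\varphi)|\le\alpha(\varphi):=s\sqrt{s^2+t^2/N},\qquad|1-z_i(\varphi)|\le\beta(\varphi):=t\sqrt{t^2+s^2/N}.
\]
The Cauchy--Schwarz inequality gives $\alpha+\beta\le\sqrt{1+1/N}$. Writing $|x|=\sum_ix_i$, put
\[
\bar\psi(x)=2c\sqrt N\sum_l|r_l|\,\alpha(\varphi_l)^{|x|}\beta(\varphi_l)^{N-|x|}.
\]
This measure does not depend on $y$, and it dominates $|\psi_y|$. Its mass is
\[
m\le2c\sqrt N\,K(1+1/N)^{N/2}\le2\sqrt e\,Kc\sqrt N.
\]
Take $\rho_y=\bar\psi-\psi_y$. Then $\lambda_y+\rho_y\equiv_K\lambda_0+\bar\psi$ for every $y$.
\end{proof}

The contamination distorts the choice probabilities. By symmetry the distortion is linear, so it can be undone exactly.

\begin{lemma}\label{lem:menu}
Let $\sigma$ and $K$ be as in Theorem~\ref{thm:univ}, and let $\Omega>0$. There are a constant $v$ and laws $\nu_{p,h}$, for $p\in\Delta_N^\sigma$ and $h\in[-\Omega,0]$, which are carried by one finite subset of $[0,\infty)^N$, have common $K$-dimensional marginals, and satisfy
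\[
V(u;\nu_{p,h})=v+h+p\cdot u\qquad\text{for all }u\in\mc U.
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor\sigma N/2\rfloor$. Since $\sigma^2\sqrt N\ge60$, we have $n\ge0.49\,\sigma N$. Lemma~\ref{lem:hide} with $c=1/n$ gives
\[
m\le\frac{7K}{\sigma\sqrt N}\le\frac\sigma4.
\]
For $A\subset[N]$ with $|A|=n$ or $A=\emptyset$, put $y_A=\one_A/n$. Draw $x$ from $(\lambda_{y_A}+\rho_{y_A})/(1+m)$, and draw an independent uniform permutation $\Pi$ of $[N]$. For a number $H\ge4N$ to be chosen, let $\nu_A$ be the law of
\[
\xi_i=Hx_i+4\Pi(i),\qquad i\in[N].
\]
These laws have common $K$-dimensional marginals. Any two coordinates of $\xi$ differ by at least $4$. For all $u\in\mc U$, the best action is therefore the one with the largest shock.

Under $\nu_\emptyset$, the best action has law $\bar p$ by symmetry. For $|A|=n$, symmetry shows that its law is $\bar p+t(y_A-\bar p)$, with $t$ independent of $A$. It lies outside $A$ with probability $(1-t)(1-n/N)$, and this probability is at most $m$. As $n/N\le1/4$, we get $1-\sigma/2\le t\le1$.

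The expected largest shock has a common value $v\ge H/(1+m)$ for all $|A|=n$. For $A=\emptyset$ it has a value $v_0\le4N+Hm/(1+m)$. Choose $H$ so large that $v-v_0\ge2\Omega/\sigma$.

Given $p$ and $h$, put
\[
\kappa=1+\frac h{v-v_0}\in[1-\sigma/2,1],\qquad q=\bar p+\frac{p-\bar p}{\kappa t}.
\]
Since $1\ge\kappa t\ge1-\sigma\ge1/2$, we have $0\le q_i\le2p_i\le1/n$. The vertices of $\Delta_N\cap[0,1/n]^N$ are the $y_A$ with $|A|=n$, so $q=\sum_Aa_Ay_A$ for some probability vector $a$. Let
\[
\nu_{p,h}=\kappa\sum_Aa_A\nu_A+(1-\kappa)\nu_\emptyset.
\]
The best action has law $\bar p+\kappa t(q-\bar p)=p$, and the expected largest shock is $\kappa v+(1-\kappa)v_0=v+h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}
For a single width, Lemma~\ref{lem:menu} and Theorem~\ref{thm:char} would suffice. To treat all widths together, we give the laws intended for width $k$ a rare windfall. It attracts the optimist at width $k$ and is refuted at width $k+1$.

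\smallskip\noindent\textit{(The laws)}
Subtracting constants, assume that all $h_k$ take values in $[-\Omega,0]$. Let $W_k(u)$ denote the maximum in \eqref{eq:univ}. Choose a finite set $\mc N\subset\Delta_N^\sigma$ such that restricting $p$ to $\mc N$ lowers each $W_k$ by at most $\eps$ on $\mc U$. Put $\Theta_k=\{k\}\times\mc N$, and fix any $*\in\Theta_K$.

Let $H_{K+1}$ bound all shocks in Lemma~\ref{lem:menu}. Choose $\eta\in(0,1/K)$ with $K\eta(\Omega+4)\le\eps$. Then choose $H_K,\dots,H_2$ in turn so that
\begin{equation}\label{eq:H}
2^{-k-1}\eta H_k>H_{k+1}+3.
\end{equation}
Let $O_l$ and $E_l$ be the uniform laws on the vectors $H_l\cdot(b,0,\dots,0)$, where $b\in\{0,1\}^{l+1}$ has an odd or an even number of ones, respectively. Then $O_l\equiv_lE_l$. For $\theta=(k,p)$, put
\[
\nu_\theta=\big(1-(K-1)\eta\big)\,\nu_{p,h_k(p)}+\eta\Big(O_k+\sum_{2\le l\le K,\ l\ne k}E_l\Big).
\]
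We have $\nu_\theta\equiv_k\nu_*$, because $O_k\equiv_kE_k$ and $O_K\equiv_kE_K$. Let
\[
C_k=\big(1-(K-1)\eta\big)v+\eta\Big(V(0;O_k)+\sum_{l\ne k}V(0;E_l)\Big).
\]
On $\mc U$, the value $V(u;\nu_\theta)$ is within $K\eta(\Omega+4)\le\eps$ of $C_k+p\cdot u+h_k(p)$.

Let $b^l(x)=(\one\{x_i=H_l\})_{i\le l+1}$, and let $\mathrm{Odd}_l$ be the event that $b^l(x)$ has an odd number of ones. Make the laws regular by Lemma~\ref{lem:regular}, keeping their names. The map $\tau$ fixes the points in the supports of $O_l$ and $E_l$. So every support point either lies in $[0,H_{K+1}]^N$ or has the form $H_l\cdot(b,0,\dots,0)$. Also, $\nu_\theta(\mathrm{Odd}_l)=0$ for $\theta\notin\Theta_l$. If the approximation is close enough, then for $\theta=(k,p)$ and $u\in\mc U$,
\begin{equation}\label{eq:approx}
\nu_\theta(\mathrm{Odd}_k)\ge\eta/2,\qquad|V(u;\nu_\theta)-C_k-p\cdot u-h_k(p)|\le2\eps.
\end{equation}
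Take $\mu_0$ and $\mc C_k$ from Proposition~\ref{prop:real} with $\delta=\eps$.

\smallskip\noindent\textit{(The optimist at width $k$ uses only $\Theta_k$)}
Let $\nu\in\mc C_k$, decomposed as in Proposition~\ref{prop:real}(b). For $l<k$, the event $\mathrm{Odd}_l$ depends on at most $k$ coordinates and is null under $\nu_*$. It is therefore null under $\nu$, which forces $\pi_\theta=0$ on $\Theta_l$. So $\nu$ is a mixture of the $\nu_\theta$ with $\theta\in\Theta_k$ and, if $\rho\ne0$, of the law $\nu'=\rho/\rho(\R^N)$. By linearity $\nu'\equiv_k\nu_*$, and we have $\nu'(\mathrm{Odd}_k)=0$.

We compare $\nu'$ with any $\nu_\theta$, $\theta\in\Theta_k$. At every support point,
\[
0\le\max_ix_i-\sum_{l=2}^kH_l\one\{b^l(x)\ne0\}\le H_{k+1}.
\]
For $l<k$, the event $b^l\ne0$ has the same probability under both laws. The two laws of $b^k\in\{0,1\}^{k+1}$ have the same $k$-dimensional marginals, so they differ by a multiple of the parity function. Hence
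\[
\nu_\theta(b^k\ne0)-\nu'(b^k\ne0)=2^{-k}\nu_\theta(\mathrm{Odd}_k)\ge2^{-k-1}\eta.
\]
For $u\in\mc U$, the difference $\max_i(u_i+x_i)-\max_ix_i$ lies in $[-1,2]$. By \eqref{eq:H},
\[
V(u;\nu_\theta)-V(u;\nu')\ge2^{-k-1}\eta H_k-H_{k+1}-3>0.
\]
Together with Proposition~\ref{prop:real}(a), this gives $\max_{\nu\in\mc C_k}V(u;\nu)=\max_{\theta\in\Theta_k}V(u;\nu_\theta)$. Adding the errors from $\mc N$, from \eqref{eq:approx} and from $\delta$ proves \eqref{eq:univ} with $4\eps$. Since $\eps$ is arbitrary, \eqref{eq:univ} follows.

\smallskip\noindent\textit{(Responses)}
Let $u\in[0,1]^N$, $p\in\mc R(u;\B_k(\mu_0))$ and $0<s\le1$. By \eqref{eq:subgrad} and \eqref{eq:univ},
\begin{equation}\label{eq:quot}
\frac{W_k(u)-W_k(u-se_i)-2\eps}s\le p_i\le\frac{W_k(u+se_i)-W_k(u)+2\eps}s.
\end{equation}
If $h_k$ is strictly concave, the maximizer is unique, is continuous in $u$, and equals $\nabla W_k(u)$. This gradient is uniformly continuous on $\mc U$. Choosing first $s$ and then $\eps$ small makes $p$ uniformly as close to it as we wish. \qed

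\subsection{Proof of Proposition~\ref{prop:collapse}}
Let $d=\lceil2\sqrt N\rceil$, let $T_d$ be the Chebyshev polynomial of degree $d$, and put
\[
Q(r)=\left(\frac{1-T_d(1-2r/N)}{2d^2r/N}\right)^{\ell}.
\]
This is a polynomial of degree $\ell(d-1)\le k-1$ with $Q(0)=1$. For $1\le r\le N$ we have $0\le Q(r)\le(4r)^{-\ell}$, so $\sum_{r=1}^{N-1}Q(r)\le2\cdot4^{-\ell}$.

A tie involves two coordinates, so ties at $u$ are null under every $\mu\in\B_k(\mu_0)$. The ranks $r_i=\sum_j\one\{u_j+\xi_j>u_i+\xi_i\}$ then form a permutation of $0,\dots,N-1$. Each $Q(r_i)$ is a linear combination of bounded functions of at most $k$ coordinates, so $a_i=\EE_\mu Q(r_i)$ does not depend on $\mu\in\B_k(\mu_0)$. If $p$ is the choice vector of $\mu$, then $a\ge p$ coordinatewise and $\|a-p\|_1=\sum_{r=1}^{N-1}Q(r)$. The triangle inequality gives $\|p-p^0\|_1\le4^{1-\ell}$.

At almost every $u$, ties are null and both Lipschitz functions $\tilde u(\cdot\,;\B_k(\mu_0))$ and $V(\cdot\,;\mu_0)$ are differentiable. By \eqref{eq:subgrad}, their gradients there are $p$ and $p^0$. This proves the Lipschitz bound. \qed

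\subsection{Proof of Corollary~\ref{cor:sharp}}
Take disjoint sets $A_1,A_2,A_3\subset[N]$ of size $n=\lfloor N/3\rfloor\ge N/5$. Put
\[
d=\frac{\one_{A_1}+\one_{A_2}-2\,\one_{A_3}}{4N},\qquad p^\pm=\bar p\pm d\in\Delta_N^\sigma,\qquad h_k(p)=-2\min_\pm\|p-p^\pm\|_1.
\]
On $\mc U$, the maximum in \eqref{eq:univ} is $W(u)=\bar p\cdot u+|d\cdot u|$. Let $u^{ab}=a\one_{A_1}+b\one_{A_2}+\frac12\one_{A_3}$, and for a function $f$ put
\[
Df=f(u^{11})+f(u^{00})-f(u^{10})-f(u^{01}).
\]
Then $DW=n/(2N)\ge1/10$, while $Df\le0$ for every submodular $f$. So $D\tilde u\le0$ for $k=1$. For $k\ge8\sqrt N+1$ we have $\ell\ge4$, and Proposition~\ref{prop:collapse} gives $D\tilde u\le2\cdot4^{-3}=1/32$. In both cases \eqref{eq:univ} requires $4\eps\ge1/10-1/32>4/60$. \qed

\section{Proofs of the results in Section~\ref{sec:data}}

\subsection{Proof of Theorem~\ref{thm:data}}
Summing \eqref{eq:subgrad} around a cycle proves necessity.

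For the converse, the players can be treated separately. Fix one, drop the index $j$, and hold the vectors $u^t$ and the widths $k^t$ fixed. Let $\mc A\subseteq(\Delta_N)^{\mc T}$ be the set of $(q^t)$ for which some finitely supported $\mu$ satisfies $q^t\in\mc R(u^t;\B_{k^t}(\mu))$ for all $t$. Let $\mc O$ be the set of $(q^t)$ that satisfy the strict probability bounds and the strict form of \eqref{eq:cm}. We must show that $\mc O\subseteq\mc A$.

\smallskip\noindent\textit{(Density)}
Let $(q^t)\in\mc O$. We use the standard construction of a potential \citep[Theorem 24.8]{Rock}. Among treatments of a given width, give the arc from $t$ to $t'\ne t$ the weight $q^t\cdot(u^{t'}-u^t)+\eta$. For small $\eta>0$, every cycle has negative weight. Let $v_t$ be the largest weight of a path ending at $t$, the empty path included. Then
\[
v_{t'}>v_t+q^t\cdot(u^{t'}-u^t)\qquad\text{for all }t\ne t'\text{ of equal width}.
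\]
So $W_k(u)=\max_{t:\,k^t=k}\{v_t+q^t\cdot(u-u^t)\}$ is affine with slope $q^t$ near $u^t$ whenever $k^t=k$. On $\mc U$, it equals the maximum in \eqref{eq:univ} for
\[
h_k(p)=\max_{t:\,k^t=k}\big\{v_t-q^t\cdot u^t-2\|p-q^t\|_1\big\}.
\]
Apply Theorem~\ref{thm:univ} with $K=\max_tk^t$, taking $h_k=0$ at widths that do not occur. By \eqref{eq:quot} with a fixed small $s$, all responses at $u^t$ tend to $q^t$ as $\eps\to0$. Thus $\mc O$ lies in the closure of $\mc A$.

\smallskip\noindent\textit{(Convexity)}
Let $\mu'$ and $\mu''$ rationalize two points of $\mc A$, and let $\lambda\in(0,1)$. Adding one constant to all shocks does not affect responses. We may therefore assume that all shocks are negative under $\mu'$ and positive under $\mu''$. Put $\mu=\lambda\mu'+(1-\lambda)\mu''$. For $k\ge2$, all shocks have the same sign almost surely under every law in $\B_k(\mu)$. Conditioning on this sign gives
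\[
\B_k(\mu)=\lambda\B_k(\mu')+(1-\lambda)\B_k(\mu'').
\]
A mixture of optimal laws from the two sets is thus optimal. Their tie-breaking rules can be combined, since their supports are disjoint. So $\mu$ rationalizes the corresponding mixture of the two points, and $\mc A$ is convex.

\smallskip
The set $\mc O$ is open in the affine hull of $(\Delta_N)^{\mc T}$ and lies in the closure of $\mc A$. A convex set has the same relative interior as its closure \citep[Theorem 6.3]{Rock}. Hence $\mc O\subseteq\mc A$. \qed

\end{document}
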